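\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{float,amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newcommand{\Zh}{\widehat{Z}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\wb}{\overline{w}}
\newcommand{\wu}{\underline{w}}
\newcommand{\pers}{p_{\textup{ERS}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Pathwise Analysis of Ensemble Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deligiannidis, Doucet and Rubenthaler showed that Ensemble Rejection Sampling draws exactly from the posterior of $T$ latent states of a state-space model, at expected cost $O(T^{3})$ when the incremental weights are bounded above and away from zero. We give a shorter proof with the same constants. The acceptance probability is a ratio of two averages, taken over grids that differ in $T$ entries, and changing one entry multiplies such an average by at most $1+(\delta-1)/N$. Here $N$ is the ensemble size and $\delta$ is the squared ratio of the weight bounds. This argument is deterministic, so the lower bound known for the average acceptance probability holds for every single proposal.
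\end{abstract}
{\small Keywords:} Bounded differences; Exact simulation; Hidden Markov models; Rejection sampling; State-space models.

\section{Introduction}

Rejection sampling (RS) turns draws from a proposal into exact draws from a target whose normalizing constant is unknown. For the posterior of $T$ latent states of a state-space model, its acceptance probability usually decays exponentially in $T$. Exact alternatives have been based on coupling from the past \citep{ACDR}, on regeneration \citep{LDL} and, for scalar log-concave models, on tangent envelopes \citep{Chan}.

This note concerns the Ensemble Rejection Sampling (ERS) scheme of Deligiannidis, Doucet and Rubenthaler \citep{DDR}. Building on embedded hidden Markov models \citep{Neal,FDJ}, it draws $N$ states at each time, selects a path through the resulting grid, and accepts it with probability $\Zh/\Zb$, where $\Zh$ estimates the normalizing constant and $\Zb$ bounds $\Zh$ from above. The main result of \citep{DDR}, Propositions 2 and 4 there, states that the output is exact, that the average acceptance probability $\pers$ tends to one as $N\to\infty$, and that
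\begin{equation}
\pers\geq\Bigl(1+\frac{\delta-1}{N}\Bigr)^{-T},\qquad\delta=(\wb/\wu)^{2},\label{eq:main}
\end{equation}
when the incremental weights lie between $\wu$ and $\wb$. The original proof of (\ref{eq:main}) changes measure to an auxiliary distribution on an extended space and applies Jensen's inequality. It then sorts the $N^{T}$ terms of $\Zb$ by the number of times they meet the selected path, bounds the expectation of each, and sums the resulting binomial series. Expected normalizing constant estimates play a similar role in the theory of particle Gibbs \citep{ALV,LDM}. Later work has applied the static form of ERS to couplings \citep{CS} and to channel simulation \citep{PK}, but we know of no other proof of (\ref{eq:main}).

We show that none of these steps is needed for (\ref{eq:main}). If the known upper bounds are read as the weights of one extra state, then $\Zb$ is just $\Zh$ recomputed after overwriting $T$ grid entries. Each overwrite alters one term in an average of $N$ comparable numbers, and (\ref{eq:main}) follows, with $\Zh/\Zb$ itself in place of its mean. Changing one coordinate at a time is a classical device, familiar from the method of bounded differences \citep{McDiarmid}, and a related view of conditional particle filters as perturbed particle filters is taken in \citep{KS}. Our contribution is its application to $\Zh/\Zb$. For exactness and the limit $N\to\infty$ we use the ideas of \citep{DDR}, written without the extended space and in a form that covers the static and dynamic cases at once.

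Section \ref{sec:static} proves exactness for a general ensemble. Section \ref{sec:dynamic} specializes to state-space models and proves (\ref{eq:main}). Section \ref{sec:example}, which the proofs do not use, shows that the limiting constant is sharp.

\section{Ensemble Rejection Sampling: Static Case\label{sec:static}}

\subsection{Set-up and algorithm}

Let $q$ be a probability measure, let $w\geq0$ satisfy $0<Z:=\int w\,\mathrm{d}q<\infty$, and take as target $\pi(\mathrm{d}x)=w(x)q(\mathrm{d}x)/Z$. An \emph{ensemble} is a finite family $(X^{k})_{k\in I}$ of random variables, each with law $q$. They may be dependent. Put $\Zh=|I|^{-1}\sum_{k}w(X^{k})$, and suppose that for each $k$ we can compute from the ensemble a number $\Zb^{k}\in(0,\infty)$ such that
\begin{equation}
\Zb^{k}\geq\Zh\ \text{ almost surely},\qquad\Zb^{k}\text{ is independent of }X^{k}.\label{eq:cond}
\end{equation}

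\begin{algorithm}[H]
\caption{\textbf{Ensemble Rejection Sampling} \citep{DDR}\label{alg:ERS}}
\begin{enumerate}
\item Draw a fresh ensemble. If $\Zh=0$, reject it and start again.
\item Choose $K\in I$ with probabilities proportional to $w(X^{k})$.
\item Accept and output $X^{K}$ with probability $\Zh/\Zb^{K}$. On rejection, start again.
\end{enumerate}
\end{algorithm}

\noindent We write $\pers$ for the probability that one trial ends in acceptance.

\subsection{Proof of correctness}

\begin{prop}\label{prop:static}
Under (\ref{eq:cond}), Algorithm \ref{alg:ERS} stops almost surely, its output has law $\pi$, and $\pers\geq Z/\max_{k}\E[\Zb^{k}]$.
\end{prop}

\begin{proof}
Given the ensemble, index $k$ is chosen and accepted with probability $w(X^{k})/(|I|\,\Zb^{k})$, because $\Zh$ cancels. This also holds when $\Zh=0$. By the independence in (\ref{eq:cond}), for any measurable set $A$,
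\[
\mathbb{P}(\text{accept},\,X^{K}\in A)=\frac{1}{|I|}\sum_{k}\E\bigl[w(X^{k})1_{A}(X^{k})\bigr]\,\E\bigl[1/\Zb^{k}\bigr]=\pi(A)\,\frac{Z}{|I|}\sum_{k}\E\bigl[1/\Zb^{k}\bigr].
\]
Taking $A$ to be the whole space identifies the positive factor multiplying $\pi(A)$ as $\pers$. The trials are i.i.d., so one is eventually accepted, and the first accepted draw has law $\pi$. The bound follows from $\E[1/\Zb^{k}]\geq1/\E[\Zb^{k}]$.
\end{proof}

For $N$ independent draws and $w\leq\wb$, one can take $\Zb^{k}=(\wb+\sum_{i\neq k}w(X^{i}))/N$. This gives $\pers\geq NZ/(\wb+(N-1)Z)$, which is the bound of \citep[Proposition 1]{DDR}.

\section{Ensemble Rejection Sampling: Dynamic Case\label{sec:dynamic}}

\subsection{Algorithm}

Write $[N]=\{1,\dots,N\}$. Now let $q=q_{1}\otimes\cdots\otimes q_{T}$ be a product measure on $\mathcal{X}^{T}$ and let
\begin{equation}
w(x_{1},\dots,x_{T})=w_{1}(x_{1})\prod_{t=2}^{T}w_{t}(x_{t-1},x_{t})\label{eq:w}
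\end{equation}
with non-negative factors. For a state-space model with initial density $\mu$, transition density $f$ and observation density $g$, the target $\pi$ is the posterior when $w_{1}(x)=\mu(x)g(y_{1}|x)/q_{1}(x)$ and $w_{t}(x,x')=f(x'|x)g(y_{t}|x')/q_{t}(x')$. As in \citep{DDR}, we are given finite constants $\wb_{t}$ and possibly sharper bounding functions $\wb_{t}^{1},\wb_{t}^{2}$ with\footnote{Only values at grid points are ever used, so it is enough that these bounds hold $q$-almost surely. This covers the convention of \citep{DDR}, where $w>0$ $q$-almost surely and the bounds are imposed on the support of $\pi$.}
\begin{equation}
w_{1}(x)\leq\wb_{1},\qquad w_{t}(x,x')\leq\wb_{t}^{1}(x)\leq\wb_{t},\qquad w_{t}(x,x')\leq\wb_{t}^{2}(x')\leq\wb_{t}.\label{eq:bounds}
\end{equation}
We regard these bounds as the weights of an extra state $\star$, setting
\[
w_{1}(\star)=\wb_{1},\qquad w_{t}(x,\star)=\wb_{t}^{1}(x),\qquad w_{t}(\star,x')=\wb_{t}^{2}(x'),\qquad w_{t}(\star,\star)=\wb_{t}.
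\]
Then (\ref{eq:w}) defines $w$ on all paths in $\mathcal{X}\cup\{\star\}$. A \emph{grid} is an array $\mathbf{u}=(u_{t}^{i})_{t\in[T],i\in[N]}$ with entries in $\mathcal{X}\cup\{\star\}$. Its average path weight is
\[
F(\mathbf{u})=\frac{1}{N^{T}}\sum_{i_{1},\dots,i_{T}\in[N]}w(u_{1}^{i_{1}},\dots,u_{T}^{i_{T}}).
\]

Draw a grid $\mathbf{X}$ with independent entries $X_{t}^{i}\sim q_{t}$. Its paths $X^{k}=(X_{1}^{k_{1}},\dots,X_{T}^{k_{T}})$, for $k\in I=[N]^{T}$, form an ensemble. Let $\mathbf{X}^{\star k}$ be $\mathbf{X}$ with the $T$ entries of path $k$ overwritten by $\star$. \emph{Dynamic ERS} is Algorithm \ref{alg:ERS} with
\begin{equation}
\Zh=F(\mathbf{X}),\qquad\Zb^{k}=F(\mathbf{X}^{\star k}).\label{eq:Z}
\end{equation}

A trial costs $O(N^{2}T)$ operations, by the usual forward--backward method \citep{Neal}. Indeed, the recursion
\[
\alpha_{1}(j)=w_{1}(u_{1}^{j}),\qquad\alpha_{t}(j)=\sum_{i=1}^{N}\alpha_{t-1}(i)\,w_{t}(u_{t-1}^{i},u_{t}^{j})
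\]
yields $F(\mathbf{u})=N^{-T}\sum_{j}\alpha_{T}(j)$. To choose $K$, take $\mathbf{u}=\mathbf{X}$ and draw $K_{T}$ proportionally to $\alpha_{T}$. Then, given $K_{t}=j$, set $K_{t-1}=i$ with probability $\alpha_{t-1}(i)w_{t}(X_{t-1}^{i},X_{t}^{j})/\alpha_{t}(j)$. The product of these probabilities telescopes to $w(X^{k})/(N^{T}\Zh)$, as required. Algorithms 3 and 4 of \citep{DDR} run this recursion, in normalized form, on $\mathbf{X}$ and $\mathbf{X}^{\star K}$ respectively. Thus dynamic ERS is exactly their Algorithm 2.

\subsection{Theoretical results}

Exactness is an instance of Proposition \ref{prop:static}.

\begin{prop}\label{prop:exact}
For every $N\geq1$, the output of dynamic ERS has law $\pi$. Moreover, $\pers\to1$ as $N\to\infty$.
\end{prop}

\begin{proof}
By (\ref{eq:bounds}), each term of $F(\mathbf{X}^{\star k})$ is at least the corresponding term of $F(\mathbf{X})$, and the all-$\star$ term equals $M:=\prod_{t}\wb_{t}\geq Z>0$. Also, $\mathbf{X}^{\star k}$ is independent of the overwritten entries $X^{k}$. So (\ref{eq:cond}) holds and Proposition \ref{prop:static} applies. A term of $F(\mathbf{X}^{\star k})$ without a $\star$ has mean $Z$. The others form a fraction at most $T/N$ of all terms and are bounded by $M$. Hence $\pers\geq Z/(Z+TM/N)\to1$.
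\end{proof}

We turn to the scaling in $T$. Here the bounds supplied to the algorithm must be no worse than the assumed bound $\wb$. The proof in \citep{DDR} uses this convention tacitly, and it cannot be dropped, since $\pers\to0$ as $\wb_{1}\to\infty$.

\begin{prop}\label{prop:main}
Suppose that $w_{1},\dots,w_{T}$ and the bounds in (\ref{eq:bounds}) take values in $[\wu,\wb]$, where $\wu>0$, and put $\delta=(\wb/\wu)^{2}$. Then, for every realization of $\mathbf{X}$ and every $k\in[N]^{T}$,
\begin{equation}
\frac{\Zh}{\Zb^{k}}\geq\Bigl(1+\frac{\delta-1}{N}\Bigr)^{-T}.\label{eq:pathwise}
\end{equation}
In particular (\ref{eq:main}) holds, and if $N=\lceil\beta T\rceil$ with $\beta>0$, then $\pers\geq\exp\{(1-\delta)/\beta\}$ for every $T$.
\end{prop}

\begin{proof}
Fix any grid $\mathbf{u}$ and a time $t$. Let $h(z)$ be the average weight of the $N^{T-1}$ paths that are at $z$ at time $t$ and on the grid at all other times. The function $h$ does not depend on the entries $u_{t}^{1},\dots,u_{t}^{N}$, and
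\[
F(\mathbf{u})=\frac{1}{N}\sum_{i=1}^{N}h(u_{t}^{i})\geq m:=\min_{i}h(u_{t}^{i}).
\]
The state at time $t$ enters at most two factors of (\ref{eq:w}), so $h(z)\leq\delta h(z')$ for all $z,z'\in\mathcal{X}\cup\{\star\}$. Overwriting one entry $u_{t}^{j}$ by $\star$ therefore changes $F$ by
\[
\frac{h(\star)-h(u_{t}^{j})}{N}\leq\frac{\delta m-m}{N}\leq\frac{\delta-1}{N}\,F(\mathbf{u}).
\]
Since $T$ overwrites turn $\mathbf{X}$ into $\mathbf{X}^{\star k}$, this proves (\ref{eq:pathwise}). The last claim follows from $1+a\leq e^{a}$.
\end{proof}

With $N=\lceil\beta T\rceil$, the expected number of trials is thus at most $\exp\{(\delta-1)/\beta\}$. Each costs $O(N^{2}T)$, so an exact sample has expected cost $O(T^{3})$. This completes the proof of the main result of \citep{DDR}.

\subsection{Extensions}

Time-varying ensemble sizes and tree-structured models are suggested in \citep{DDR} without a bound on the acceptance probability. The proof of Proposition \ref{prop:main} supplies one, because it uses the chain structure only to count the factors containing a given state. Let $w$ be any product of factors with values in $[\wu,\wb]$, and give a factor the value $\wb$ whenever one of its arguments is $\star$. If $x_{t}$ enters $d_{t}$ factors and $N_{t}$ points are drawn from $q_{t}$, the same proof gives
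\[
\frac{\Zh}{\Zb^{k}}\geq\prod_{t=1}^{T}\Bigl(1+\frac{(\wb/\wu)^{d_{t}}-1}{N_{t}}\Bigr)^{-1}.
\]

\section{Example\label{sec:example}}

Although (\ref{eq:pathwise}) is a worst-case bound, its limiting constant cannot be improved under the same assumptions, even on average. Let all incremental weights equal $\wu=1$ and all the bounds in (\ref{eq:bounds}) equal $\wb=\sqrt{\delta}$. Then $\Zh=1$ and $1/\pers=\Zb^{k}=\E[\delta^{L/2}]$, where $L$ counts the factors involving $\star$ along a uniformly chosen path of $\mathbf{X}^{\star k}$. Such a path visits $\star$ independently at each time with probability $1/N$. Unless it does so at time $T$ or at two consecutive times, an event of probability at most $1/N+T/N^{2}$, its number of visits is $L/2$. For $N=\lceil\beta T\rceil$ and $T\to\infty$, the law of $L/2$ therefore converges to the Poisson law with mean $1/\beta$. Fatou's lemma gives $\liminf 1/\pers\geq\exp\{(\delta-1)/\beta\}$, and together with Proposition \ref{prop:main} this yields
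\[
\lim_{T\to\infty}\pers=\exp\{(1-\delta)/\beta\}.
\]

\end{document}
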